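# LOWER BOUNDS FOR CONSTRAINED MINIMIZATION BY CONIC MODELS THAT INTERPOLATE THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Sun's conic method for nonlinear constraints, the model interpolates past values of the objective, while its Hessian approximates that of the Lagrangian. We show that these requirements conflict when the multiplier-weighted curvature of the constraints is positive definite. On smooth convex programs of this kind, with Powell's update and any step lengths in $(0,1]$, no infinite run satisfying the hypotheses of Sun's convergence theorem converges to the solution. We then drop those hypotheses and convexity. A convergent infinite run that takes infinitely many full steps, identifies the strongly active constraints and retains a fixed fraction of their curvature is at best R-linear. Its factor has an explicit lower bound, equal to $1/2$ for a linear objective. For interpolating conic methods with the exact Hessian of the Lagrangian, the bound is best possible.

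## §1. Introduction

We study conic-model methods for the problem

$$
\text{(NP)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad e_i(x)\ge0\ \ (1\le i\le m),\qquad h_j(x)=0\ \ (1\le j\le l).
$$

Its Lagrangian is $L=f-\sum\sigma_ie_i-\sum\tau_jh_j$. We call

$$K(x,\sigma,\tau)=\nabla_x^2L(x,\sigma,\tau)-\nabla^2f(x)$$

the *constraint curvature*.

Quadratic subproblems with quasi-Newton approximations of $\nabla_x^2L$ give local superlinear convergence under standard assumptions (see Han [5], Powell [9] and the survey [1]). Davidon [4] introduced conic models, which contain an additional horizon vector, and Schnabel [10] chose this vector by interpolating past function values. Superlinear conic methods are known for unconstrained problems [11] and for bound constraints [14]. Sun [12] carried Schnabel's model over to (NP) and combined it with Powell's update. His Theorems 4.4 and 4.5 assume that the iterates, directions and multipliers are bounded, and that the subproblem matrices are bounded and uniformly positive definite. They state that the directions satisfy $\liminf\|d_k\|=0$ and that some accumulation point is a Kuhn–Tucker point.

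One would like to improve these statements to convergence of the whole sequence, and then to a superlinear rate. We give obstructions to both when $K$ is positive definite at the solution. A typical case is the minimization of a convex function over an intersection of ellipsoids that contains no unconstrained minimizer.

First, on $C^3$ convex programs with $K\succ0$ at every Kuhn–Tucker triple, any infinite run satisfying Sun's hypotheses has

$$\inf_{k\ge1}\sqrt k\,\|d_k\|>0,\qquad \limsup_{k\to\infty}\|d_k\|>0,$$

and has an accumulation point that is not a Kuhn–Tucker point. Thus the hypotheses exclude every infinite run that converges to the solution.

Second, discard those hypotheses and convexity. Suppose that the iterates and multipliers converge to a Kuhn–Tucker triple with $K\succ0$, and that infinitely many full steps are taken. Then the R-factor of the iterates is at least the root $\rho\in(0,\frac12]$ of

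$$\frac{(1+\omega)\rho^2}{(1-\rho)^2}+\frac{\omega^2\rho^2}{1-\rho^2}=1,\qquad \omega=\|K^{-1/2}\nabla^2f(x^*)K^{-1/2}\|.$$

This holds for every choice of horizon that interpolates the preceding objective value, and also when the exact Hessian of $L$ replaces Powell's update. With the exact Hessian the bound is sharp for every $\omega$. For large $\omega$ it is sharp even with Sun's formula for the horizon.

We know of no earlier lower bounds of this kind. It is classical that a quadratic model needs the constraint curvature [1, §2.2]. Here that curvature is present, and the obstruction comes from interpolation. The later method of W. Sun and Yuan [13] interpolates the Lagrangian and is not covered by our results. We use trace estimates of the type due to Powell [8] and Byrd and Nocedal [2], and the expansion behind the Maratos effect [7]. Our example prescribes the iterates first and fits the functions afterwards, as in [3] and [6].

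Section 2 describes the algorithm. Section 3 treats Sun's hypotheses, Section 4 bounds the rate, and Section 5 constructs the example. The iteration number $k$ is a subscript and is often omitted in proofs. We write $g_k=\nabla f(x_k)$. The letter $C$ denotes positive constants independent of $k$, which may change from line to line.

## §2. The Subproblem and the Algorithm

Given $x$, a symmetric matrix $B$ and a vector $b$, put $g=\nabla f(x)$ and $W=B+bg^T+gb^T$. The subproblem of [12] is

$$
\text{(CCP)}\qquad
\begin{aligned}
&\text{minimize}&& c(x+d)=f(x)+\frac{g^Td}{1+b^Td}+\frac{d^TWd}{2(1+b^Td)^2}\\
&\text{subject to}&& e_i(x)+\nabla e_i(x)^Td\ge0,\quad h_j(x)+\nabla h_j(x)^Td=0,\quad 1+b^Td>0.
\end{aligned}
$$

The Hessian of $c$ at $x$ is $B$. Write

$$r=b^Td,\qquad\theta=\frac1{1+r},\qquad\gamma=g^Td,\qquad\xi=\tfrac12d^TWd=\tfrac12d^TBd+r\gamma .$$

A Kuhn–Tucker array $(d,\sigma,\tau)$ of (CCP) satisfies feasibility, $\sigma\ge0$, complementarity, and

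$$A:=\sum\sigma_i\nabla e_i(x)+\sum\tau_j\nabla h_j(x)=\nabla c(x+d)=\theta^2\big[(1+2r)g+Bd-2\theta\xi b\big].\tag{2.1}$$

Multiplying by $d$ gives

$$-\sum\sigma_ie_i(x)-\sum\tau_jh_j(x)=\theta^2(\gamma+2\theta\xi).\tag{2.2}$$

To describe interpolation at an earlier point $x-s$, define

$$
\begin{gathered}
\Delta=f(x-s)-f(x),\qquad \alpha=-g^Ts,\qquad p=\Delta-\alpha,\qquad q=-b^Ts,\\
a=\tfrac12s^TBs,\qquad w=\tfrac12s^TWs=a+q\alpha .
\end{gathered}\tag{2.3}
$$

**Lemma 2.1.** *Let $q>-1$. Then $c(x-s)=f(x-s)$ if and only if*

$$\Delta q^2+2pq=a-p.\tag{2.4}$$

*In that case*

$$a-p=q\Big(p+\frac w{1+q}\Big),\tag{2.5}$$

*and, if $a>p$,*

$$f(x)-f(x-s)\le\frac{p^2}{a-p}.\tag{2.6}$$

*Proof.* The interpolation condition reads $(\alpha+p)(1+q)^2=\alpha(1+2q)+a$. Equivalently, $a=\alpha q^2+p(1+q)^2$, which is (2.4). Substituting $\alpha q=w-a$ gives (2.5). Finally, (2.4) implies $p^2+\Delta(a-p)=(\Delta q+p)^2\ge0$, which gives (2.6). ∎

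We consider the following scheme, in which $c_k$ is the model formed from $x_k,B_k,b_k$.

**Algorithm 2.2.** Start from $x_0,B_0,b_0$ and repeat for $k=0,1,\dots$:

Step 1. Find a Kuhn–Tucker array $(d_k,\sigma_k,\tau_k)$ of (CCP). Stop if $d_k=0$.

Step 2. Choose any $\lambda_k\in(0,1]$. Put $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$.

Step 3. Choose $B_{k+1}$ and $b_{k+1}$ so that $1-b_{k+1}^Ts_k>0$ and $c_{k+1}(x_k)=f(x_k)$.

A *run* will always mean an infinite sequence generated in this way. The symbols $\alpha_k,p_k,q_k,a_k,w_k$ denote the quantities (2.3) for the model $c_{k+1}$ and the vector $s_k$. The symbols $r_k,\theta_k,\gamma_k,\xi_k,A_k$ refer to $c_k$ and $d_k$.

*Powell's update* [9] starts from $B_0\succ0$ and sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\delta_k\delta_k^T}{s_k^T\delta_k},\qquad\delta_k=\eta_ky_k+(1-\eta_k)B_ks_k,$$

where $y_k=\nabla_xL(x_{k+1},\sigma_k,\tau_k)-\nabla_xL(x_k,\sigma_k,\tau_k)$. Here $\eta=1$ if $s^Ty\ge0.2\,s^TBs$, and $\eta=0.8\,s^TBs/(s^TBs-s^Ty)$ otherwise. Thus

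$$B_{k+1}\succ0,\qquad B_{k+1}s_k=\delta_k,\qquad 2a_k=\max\{s_k^Ty_k,\ 0.2\,s_k^TB_ks_k\}.\tag{2.7}$$

**Remark 2.3.** (a) Sun's requirement [12, (3.3)] is interpolation at up to $n$ past points. Step 3 keeps only the latest one. His formula (3.6), evaluated with the matrix of the new model, selects the root

$$q=\frac{a-p}{p+\sqrt{p^2+\Delta(a-p)}}\tag{2.8}$$

of (2.4); his $q_t$ is our $-q$. If $f$ is convex and $B\succ0$, this root exceeds $-1$ whenever it is defined. Our results concern runs in which the interpolation requirement is met.

(b) We take the damping parameter from [9], whose recommendation Sun follows. We take the signs in $L$ to agree with his Kuhn–Tucker condition (2.1a); they are printed differently in his (3.9).

(c) Since Step 2 is arbitrary, the merit function plays no part below.

## §3. Failure of Convergence under the Boundedness Hypotheses

Throughout this section we assume:

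(H1) $f$ is convex, the $e_i$ are concave, the $h_j$ are affine, and all are of class $C^3$.

(H2) $K(x,\sigma,\tau)\succ0$ at every Kuhn–Tucker triple of (NP).

Then $\nabla f\ne0$ on the feasible set, since otherwise some $(x,0,0)$ would violate (H2). There is also at most one Kuhn–Tucker point. Indeed, for a triple $(x^*,\sigma^*,\tau^*)$, the convex function $L(\cdot,\sigma^*,\tau^*)$ has zero gradient and positive definite Hessian at $x^*$. Hence $x^*$ is its only minimizer, while every solution of (NP) minimizes it.

We fix a run with Powell's update that satisfies the hypotheses of [12, Theorem 4.4]:

(a) The eigenvalues of all $W_k$ lie in a compact subinterval of $(0,\infty)$.

(b) The sequence $\{x_k\}$ is bounded.

(c) The sequence $\{(d_k,\sigma_k,\tau_k)\}$ is bounded.

No bound on $B_k$ or $b_k$ is assumed. Put

$$T_k=1+\operatorname{tr}B_k,\qquad\chi_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad\kappa_k=\lambda_{\min}\big(K(x_k,\sigma_k,\tau_k)\big)\ge0 .$$

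**Lemma 3.1.** *We have $\eta_k\in[0.8,1]$, and there is $M\ge1$ such that*

$$\|\delta_k\|^2\le2(M+\chi_k)a_k,\qquad T_k-\chi_k\le T_{k+1}\le T_k+\eta_k(M-\chi_k).\tag{3.1}$$

*In particular, $T_k\le T_0+Mk$.*

*Proof.* We have $y=\bar Hs$, where $\bar H$ is the mean of $\nabla_x^2L$ along the step. By (H1), (b) and (c), $0\preceq\bar H\preceq MI$ for some $M\ge1$. Hence $\|y\|^2\le Ms^Ty$ and $\eta\ge0.8$. The Cauchy–Schwarz inequality gives

$$\|\delta\|^2\le\Big(\eta\sqrt{Ms^Ty}+(1-\eta)\sqrt{\chi\,s^TBs}\Big)^2\le\big(\eta M+(1-\eta)\chi\big)s^T\delta .$$

Now use $s^T\delta=2a$ and $T_{k+1}=T_k-\chi+\|\delta\|^2/s^T\delta$. ∎

The next lemma shows how (a) ties the horizon to $B_k$.

**Lemma 3.2.** *On a set of indices where $\|g_k\|$ is bounded away from zero, put $t_k=T_k/(2\|g_k\|^2)$. Then, uniformly in $v\in\mathbb R^n$,*

$$b_k^Tv=t_kg_k^Tv+O(\|v\|+\|B_kv\|),\tag{3.2}$$

$$b_k=-t_kg_k+O(\sqrt{T_k}),\tag{3.3}$$

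$$(b_k^Tv)^2\le CT_k(\|v\|^2+v^TB_kv).\tag{3.4}$$

*Proof.* From $W-B=bg^T+gb^T$ we obtain $2b^Tg=-T+O(1)$ and

$$\|g\|^2b^Tv=g^T(W-B)v-(b^Tg)(g^Tv).$$

These give (3.2) and the component of (3.3) along $g$. For a unit vector $v\perp g$ we have $v^TBv=v^TWv=O(1)$. Therefore $(g^TBv)^2\le(g^TBg)(v^TBv)=O(T)$, and so $b^Tv=O(\sqrt T)$. This proves (3.3).

Multiplying (3.3) by $v$ and adding (3.2) gives $b^Tv=O(\sqrt T\|v\|+\|Bv\|)$. Since $\|Bv\|^2\le Tv^TBv$, (3.4) follows. ∎

Call a subsequence *admissible* if, along it, $s_k\to0$ and all accumulation points of $x_k$ are feasible. Lemma 3.2 then applies at both $k$ and $k+1$ for its large indices. By the linearized constraints, any subsequence with $d_k\to0$ is admissible.

**Lemma 3.3.** *For all large $k$ in an admissible subsequence,*

$$q_k\ge\kappa_k/C-C\|s_k\|,\qquad a_k\le C(1+|q_k|)\|s_k\|^2,\tag{3.5}$$

$$T_{k+1}\alpha_k\ge\kappa_k/C-C(1+\chi_k)\|s_k\|.\tag{3.6}$$

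*Proof.* Taylor's formula gives $2p=s^T\nabla^2f(x_k)s+O(\|s\|^3)$. Together with $2a\ge s^Ty$, it yields

$$a-p\ge\tfrac12\kappa\|s\|^2-C\|s\|^3 .$$

Also $0\le p\le C\|s\|^2$ and $\|s\|^2/C\le w\le C\|s\|^2$.

If $q\ge0$, then (2.5) gives $a-p\le Cq\|s\|^2$. If $q<0$, it gives $a-p\le qw<0$, so that $|q|\le C\|s\|$ and $\kappa\le C\|s\|$. The first inequality of (3.5) follows in both cases. The second follows from

$$a=p(1+q)+\frac{wq}{1+q}\le p(1+|q|)+w .$$

Now apply (3.2) at $k+1$ with $v=-s$. We get $t_{k+1}\alpha\ge q-C(\|s\|+\|\delta\|)$. By (3.1) and (3.5),

$$\|\delta\|\le C\sqrt{1+\chi}\,\big(1+\sqrt{|q|}\big)\|s\|.$$

The arithmetic–geometric mean inequality and $\|s\|\le1$ therefore give

$$t_{k+1}\alpha\ge q-\tfrac12|q|-C(1+\chi)\|s\|.$$

The number $q-\frac12|q|$ equals $q/2$ or $3q/2$, and $\|g_{k+1}\|$ is bounded above and away from zero. Hence (3.5) implies (3.6). ∎

**Lemma 3.4.** *Suppose that, along a subsequence, $d_k\to0$ and $A_k=\mu_k(g_k+o(1))$ with $\liminf\mu_k>0$. Then $\liminf\kappa_k>0$ along it.*

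*Proof.* Consider any further subsequence on which $(x_k,\sigma_k,\tau_k)\to(\bar x,\bar\sigma,\bar\tau)$. Since $d_k\to0$, feasibility and complementarity hold in the limit. As $\nabla f(\bar x)\ne0$ and $A_k$ is bounded, we may assume $\mu_k\to\bar\mu\in(0,\infty)$. Then $(\bar x,\bar\sigma/\bar\mu,\bar\tau/\bar\mu)$ is a Kuhn–Tucker triple. Since $K$ is linear in the multipliers, (H2) gives $K(\bar x,\bar\sigma,\bar\tau)\succ0$. ∎

We can now prove the first main result.

**Theorem 3.5.** *Assume* (H1) *and* (H2). *Every run of Algorithm 2.2 with Powell's update that satisfies* (a)–(c) *has the following properties:*

(i) $\inf_{k\ge1}\sqrt k\,\|d_k\|>0$;

(ii) *$d_k$ does not tend to zero;*

(iii) *$\{x_k\}$ has an accumulation point that is not a Kuhn–Tucker point.*

*Proof.* Suppose that (i) fails. Since no $d_k$ vanishes, Lemma 3.1 gives a subsequence on which $(T_k+T_{k+1})\|d_k\|^2\to0$. It is admissible. By (3.4) at $k+1$ and (3.5),

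$$q^2\le CT_{k+1}\|s\|^2(1+|q|),$$

so $q\to0$. Then (3.5) gives $\kappa_k\to0$ and $a=O(\|s\|^2)$.

By (2.7), $d^TB_kd=O(\|d\|^2)$. Hence $r\to0$ by (3.4), and $\|B_kd\|^2\le T_kd^TB_kd\to0$. Moreover $\xi\|b_k\|=O(T_k\|d\|^2)\to0$ by (3.3). Thus (2.1) gives $A_k=g_k+o(1)$, and Lemma 3.4 contradicts $\kappa_k\to0$. This proves (i).

Now suppose that (ii) or (iii) fails. Then either $d_k\to0$, or $x_k$ converges to the unique Kuhn–Tucker point $x^*$. In both cases the whole sequence is admissible. Call $k$ *regular* if $\chi_k\le2M$. We first show that there is $\varepsilon_1>0$ such that

$$f(x_{k+1})-f(x_k)\le-\varepsilon_1/T_k\qquad\text{for all large regular }k.\tag{3.7}$$

We may assume that there are infinitely many regular indices, and we take limits along them.

For such indices $\|Bd\|^2=\chi\,d^TBd\le2M\|d\|\,\|Bd\|$, so $\|Bd\|\le2M\|d\|$. By (3.2),

$$r=t_k\gamma+O(\|d\|).\tag{3.8}$$

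Convexity gives $\lambda_k\gamma=g_k^Ts\le g_{k+1}^Ts=-\alpha$. Hence $T_{k+1}\gamma\le C\|d\|$ by (3.6). Since $T_k\le(1+2M)T_{k+1}$, (3.8) gives $-1<r\le C\|d\|$. So $r$ is bounded, and $\theta$ is bounded away from zero.

Next, $d_k\to0$ along the regular indices. Only the case $x_k\to x^*$ needs proof. If $\sigma^*,\tau^*$ are multipliers at $x^*$, then (c) and the linearized constraints give

$$\gamma\ge-\sum\sigma_i^*e_i(x_k)-\sum\tau_j^*h_j(x_k)+o(1)=o(1).$$

The left side of (2.2) has nonpositive upper limit. As $\theta$ is bounded away from zero, we get $\gamma+2\theta\xi\le o(1)$, and then $\xi\to0$. By (a), $d\to0$.

It follows from (3.8) that $t_k\xi\ge t_kr\gamma=r^2+o(1)$. Also $\xi\sqrt{T_k}=o(1)(1+t_k\xi)$, because $\xi\to0$. Substituting (3.3) into (2.1) gives

$$\theta^{-3}A_k=N_kg_k+o(1)(1+t_k\xi),\qquad N_k=(1+r)(1+2r)+2t_k\xi .$$

Here

$$N_k\ge1+3r+4r^2+o(1)\ge\tfrac7{16}+o(1),\qquad N_k\ge2t_k\xi-\tfrac18 .$$

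Therefore $1+t_k\xi=O(N_k)$ and $A_k=\theta^3N_k(g_k+o(1))$. By Lemma 3.4, $\liminf\kappa_k>0$. Now (3.6), $f(x_k)-f(x_{k+1})\ge\alpha_k$ and $T_{k+1}\le(1+M)T_k$ prove (3.7).

Define

$$\Phi_k=f(x_k)+\varepsilon\log T_k,\qquad\varepsilon=\frac{\varepsilon_1}{2M}.$$

Since $\log(T_{k+1}/T_k)\le M/T_k$, large regular indices satisfy $\Phi_{k+1}-\Phi_k\le-\varepsilon_1/(2T_k)$.

If $k$ is large and not regular, (3.1) gives $\log(T_{k+1}/T_k)\le-0.4\chi_k/T_k$. From (3.6), $|\alpha_k|\le C\|s_k\|$ and $T_k\le T_{k+1}+\chi_k$ we obtain

$$f(x_{k+1})-f(x_k)\le-\alpha_k\le C\|s_k\|\min\Big\{1,\frac{\chi_k}{T_{k+1}}\Big\}\le2C\|s_k\|\frac{\chi_k}{T_k}.$$

As $s_k\to0$, these indices eventually satisfy $\Phi_{k+1}-\Phi_k\le-0.2\,\varepsilon\chi_k/T_k\le-0.2\,\varepsilon_1/T_k$.

Consequently $\Phi_{k+1}-\Phi_k\le-0.2\,\varepsilon_1/(T_0+Mk)$ for all large $k$, and $\Phi_k\to-\infty$. But $\Phi_k\ge f(x_k)$, which is bounded below by (b). This contradiction proves (ii) and (iii). ∎

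**Remark 3.6.** We do not assert that runs satisfying (a)–(c) exist on these problems. The theorem shows that every run converging to the solution violates (a) or (c). A convergence theory for this class must therefore use different hypotheses.

## §4. A Lower Bound for the Rate of Convergence

We now drop (H1), (H2) and (a)–(c). Let the data of (NP) be of class $C^2$, and let $(x^*,\sigma^*,\tau^*)$ be a Kuhn–Tucker triple with $K=K(x^*,\sigma^*,\tau^*)\succ0$. Put

$$G=\nabla^2f(x^*),\qquad\|v\|_K=(v^TKv)^{1/2},\qquad\omega=\max_{v\ne0}\frac{|v^TGv|}{\|v\|_K^2}.$$

For $\nu>0$, the function

$$\Psi(\rho)=\frac{(1+\omega)\rho^2}{(1-\rho)^2}+\frac{\omega^2}{\nu}\,\frac{\rho^2}{1-\rho^2}$$

is strictly increasing on $(0,1)$. Let $\rho_*(\omega,\nu)\in(0,\frac12]$ be the root of $\Psi=1$.

**Theorem 4.1.** *Let a run of Algorithm 2.2 converge to $x^*$, and assume:*

(A1) *$\lambda_k=1$ for infinitely many $k$;*

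(A2) *for large $k$, $\sigma_{k,i}>0$ whenever $\sigma_i^*>0$;*

(A3) *$s_k^TB_{k+1}s_k\ge s_k^T(G+\nu K)s_k-o(\|s_k\|^2)$ for some $\nu>0$.*

*Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\rho_*(\omega,\nu).$$

*If $f$ is affine, the bound is $1/2$, and* (A3) *may be replaced by $B_k\succ0$ for all $k$.*

*Proof.* Let $V=-2(\sum\sigma_i^*e_i+\sum\tau_j^*h_j)$ and $\ell_k=\|s_k\|_K>0$. By (A2) and complementarity, $\nabla V(x_k)^Td_k=-V(x_k)$ for large $k$. Since $\nabla^2V(x^*)=2K$,

$$V(x_{k+1})=(1-\lambda_k)V(x_k)+(1+o(1))\ell_k^2 .$$

Fix $\varepsilon\in(0,1)$. Starting from a sufficiently late full step, induction gives

$$V(x_{k+1})\ge(1-\varepsilon)\ell_k^2\tag{4.1}$$

for all large $k$.

Taylor's formula and (A3) give $|2p_k|\le(\omega+o(1))\ell_k^2$ and $2(a_k-p_k)\ge(\nu-o(1))\ell_k^2$. Hence, by (2.6),

$$2\big(f(x_{k+1})-f(x_k)\big)\le(\omega^2/\nu+\varepsilon)\ell_k^2\tag{4.2}$$

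for large $k$. If $f$ is affine and $B_{k+1}\succ0$, then $p_k=0<a_k$, and (4.2) follows from (2.6) without (A3).

The function $f+V/2$ has value $f(x^*)$, gradient zero and Hessian $G+K$ at $x^*$. So, for large $k$,

$$V(x_{k+1})\le(1+\omega+\varepsilon)\|x_{k+1}-x^*\|_K^2+2\big(f(x^*)-f(x_{k+1})\big).$$

Using (4.1) and summing (4.2), we find $k_1$ such that

$$(1-\varepsilon)\ell_k^2\le(1+\omega+\varepsilon)\Big(\sum_{j>k}\ell_j\Big)^2+\Big(\frac{\omega^2}\nu+\varepsilon\Big)\sum_{j>k}\ell_j^2\qquad(k\ge k_1).\tag{4.3}$$

Suppose that $\limsup\|x_k-x^*\|^{1/k}<\rho<1$. Then $\rho^{-j}\ell_j\to0$, so its maximum over $j\ge k_1$ is attained at some $k$. For this $k$ we have $\ell_j\le\rho^{j-k}\ell_k$ for all $j>k$. Thus (4.3) gives

$$1-\varepsilon\le(1+\omega+\varepsilon)\frac{\rho^2}{(1-\rho)^2}+\Big(\frac{\omega^2}\nu+\varepsilon\Big)\frac{\rho^2}{1-\rho^2}.$$

Letting $\varepsilon\to0$ yields $\Psi(\rho)\ge1$, that is, $\rho\ge\rho_*(\omega,\nu)$. ∎

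**Corollary 4.2.** *Let a run with Powell's update converge to $x^*$ and take infinitely many full steps. If $(\sigma_k,\tau_k)\to(\sigma^*,\tau^*)$, its R-factor is at least $\rho_*(\omega,1)$. If instead* (H1) *holds and $\sigma_k\ge\nu\sigma^*$ for some $\nu>0$ and all large $k$, its R-factor is at least $\rho_*(\omega,\nu)$.*

*Proof.* Condition (A2) is immediate, and $s^TB_{k+1}s\ge s^Ty$ by (2.7). In the first case $s^Ty=s^T(G+K)s+o(\|s\|^2)$. In the second, each $\sigma_{k,i}$ has a nonnegative coefficient in $s^Ty$, by concavity. Replacing it by $\nu\sigma_i^*$ gives (A3). ∎

For example, $\rho_*(0,1)=\frac12$ and $\rho_*(1,1)=(\sqrt{17}-1)/8\approx0.39$, while $\rho_*(\omega,1)\sim1/\omega$ as $\omega\to\infty$.

**Remark 4.3.** Condition (A1) cannot be omitted. Take $n=1$, $f=x$, $e=x-x^2/2$ and $B_k=1$. For large $k$ let

$$x_k=2^{-2^k},\qquad b_k=(2|s_{k-1}|)^{-1/2},\qquad d_k=-e(x_k)/e'(x_k).$$

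Then (2.4) holds, $0<\lambda_k<1$, and (2.1) gives $\sigma_k\to1$. This run converges quadratically and never takes a full step.

## §5. Sharpness of the Bound

**Theorem 5.1.** *Let $\omega\ge0$, and let $\rho>\rho_*(\omega,1)$ be sufficiently close to $\rho_*(\omega,1)$. There is a $C^\infty$ problem in $\mathbb R^3$ with two equality constraints and unique solution $x^*=0$, at which the constraint gradients are independent, $K=I$ and $G=\omega I$. On this problem there is a run such that*

$$B_k=G+K,\qquad\lambda_k=1,\qquad\|x_{k+1}\|/\|x_k\|\to\rho,$$

*and each $d_k$ is the unique global minimizer of* (CCP).

*If $\omega$ is sufficiently large, $b_k$ can be taken to be the vector of* [12, (3.4)–(3.8)] *determined by the three preceding points, with three such points supplied at the start.*

*Proof.* Write $x=(u,v,z)$, $R=1/\rho$, $H=1+\omega$ and $\rho_*=\rho_*(\omega,1)$. We may assume $\rho\ne\frac12$. Let

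$$f=v+\tfrac\omega2\|x\|^2,\qquad h_1=v-\tfrac12\|x\|^2,\qquad h_2=z-\varphi(u),$$

where $\varphi\in C^\infty$ will vanish to infinite order at $0$. On the feasible set $f=\frac H2\|x\|^2$. So the problem has the stated properties, with $\tau^*=(1,0)$. We take $B_k=HI$ and construct the run for large $k$.

*The iterates.* Put $u_k=\rho^k$ and $z_k=\exp(-k^2)$. Start with $v_{k_0}=0$, where $k_0$ is large, and define

$$(1-v_k)v_{k+1}=u_ku_{k+1}+z_kz_{k+1}-\tfrac12\|x_k\|^2 .$$

This says that $d_k=x_{k+1}-x_k$ satisfies the linearization of $h_1$. Induction gives $|v_k|\le R^2u_k^2$, and hence

$$v_k/u_k^2\to Y:=R-R^2/2\ne0 .$$

Thus $\|x_k\|\sim\rho^k$ and $2f(x_k)/u_k^2\to H-(R-1)^2$.

*The horizons.* Let $1\le j\le3$ and $q=b_k^T(x_{k-j}-x_k)$. By (2.4), interpolation at $x_{k-j}$ means $D_{k,j}q^2+2\omega q=1$, where

$$D_{k,j}=\frac{2(f(x_{k-j})-f(x_k))}{\|x_{k-j}-x_k\|^2}\to D_j:=\big(H-(R-1)^2\big)\frac{1+\rho^j}{1-\rho^j}.$$

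The inequality $\omega^2+D_1>0$ is equivalent to $\Psi(\rho)>1$, and so it holds. Each $D_j$ lies between $0$ and $D_1$. For large $k$ the roots (2.8) are therefore positive, and

$$q_{k,j}=\frac1{\omega+\sqrt{\omega^2+D_{k,j}}}\to\bar q_j:=\frac1{\omega+\sqrt{\omega^2+D_j}}.$$

We use either of two choices of $b_k=(b^u,b^v,b^z)$.

(I) Set $b^z=1/z_{k-3}$, and require $b_k^T(x_{k-1}-x_k)=q_{k,1}$ and $b_k^Td_k=0$.

(II) Require $b_k^T(x_{k-j}-x_k)=q_{k,j}$ for $j=1,2,3$. This is Sun's choice.

In the unknowns $(u_kb^u,\ Yu_k^2b^v,\ z_{k-3}b^z)$, the row representing $x_{k-j}-x_k$ tends to

$$(R^j-1,\ R^{2j}-1,\ 0)\quad(j=-1,1,2),\qquad(R^3-1,\ R^6-1,\ 1)\quad(j=3).$$

Both limiting systems are nonsingular. So the unknowns converge, say to $(\beta_1,\beta_2,\beta_3)$. With $P(X)=\beta_1(X-1)+\beta_2(X^2-1)$, we have $r_k\to\bar r:=P(\rho)$. In case (I), $\bar r=0$ and $\beta_3=1$. In case (II),

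$$P(R)=\bar q_1,\qquad P(R^2)=\bar q_2,\qquad\beta_3=\bar q_3-P(R^3).$$

Put $E=-(D_1+\omega)$. Since $\gamma_k=-\frac12(D_{k+1,1}+\omega)\|d_k\|^2$, we get

$$\gamma_k/u_k^2\to\tfrac12(1-\rho)^2E,\qquad\xi_k/u_k^2\to\bar\xi:=\tfrac12(1-\rho)^2(H+\bar rE).$$

Define also

$$\beta=\frac{H(1+\bar r)(\rho+2\bar r)}{2\bar\xi},\qquad Q=2\beta H+\frac H2-\frac{\beta^2(1-\rho)^2\big(H+(1+2\bar r)E\big)}{2(1+\bar r)^2}.$$

We claim that

$$\beta_3>0,\qquad\bar r>-1,\qquad\bar\xi>0,\qquad Q>0\tag{5.1}$$

for every $\omega$ in case (I), and for large $\omega$ in case (II). By continuity of these formulas in $\rho$, it suffices to check them at $\rho=\rho_*$. There $D_1=-\omega^2$ and $E=\omega^2-\omega$.

In case (I) the first three inequalities are clear. Here $\beta=\rho/(1-\rho)^2$, and

$$2(1-\rho)^2Q=H(1+\rho)^2-(1+\omega^2)\rho^2>0,$$

because $(1+\omega^2)\rho^2\le\Psi(\rho)=1$.

In case (II) let $\omega\to\infty$. Then $R\sim\omega$ and $D_j/D_1\to1$, so $\bar q_j\sim1/\omega$. The affine function $\Lambda(X)=P(X)/(X-1)$ satisfies $\Lambda(R)\sim\omega^{-2}$ and $\Lambda(R^2)\sim\omega^{-3}$. Its slope is thus asymptotic to $-\omega^{-4}$. It follows that $\Lambda(R^3)<0$ and $\Lambda(\rho)\sim\omega^{-2}$. Hence

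$$\beta_3>0,\qquad\bar r\sim-\omega^{-2},\qquad 2\bar\xi\sim\omega,\qquad\beta\sim1/\omega,\qquad Q=H/2+O(1).$$

This proves (5.1).

*The second constraint.* If $\varphi'(u_k)=\varphi_k$, the common null space of the constraint gradients at $x_k$ is spanned by

$$\zeta_k=u_k\Big(1,\ \frac{u_k+z_k\varphi_k}{1-v_k},\ \varphi_k\Big).$$

We choose $\varphi_k$ so that $\nabla c_k(x_k+d_k)^T\zeta_k=0$. By the gradient formula in (2.1), this means

$$(1+r)\big[(1+2r)g^T\zeta+\zeta^TBd\big]=2\xi\,b^T\zeta.\tag{5.2}$$

The equation is linear in $\varphi_k$. After division by $u_k^2$, its terms free of $\varphi_k$ are bounded. The coefficient of $\varphi_k$ is $o(1)$ on the left and $(2\bar\xi\beta_3+o(1))u_k/z_{k-3}$ on the right. So (5.2) has a solution $\varphi_k=O(z_{k-3}/u_k)$, which decays faster than every power of $u_k$.

Let $\psi$ be smooth, equal to $1$ near $1$, and supported in $(\sqrt\rho,1/\sqrt\rho)$. Summing over the large indices under consideration, set

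$$\varphi(u)=\sum_k\psi(u/u_k)\big[z_{k+1}+\varphi_k(u-u_{k+1})\big].$$

The supports are disjoint. Each derivative of the $k$th term tends uniformly to zero faster than every power of $u_k$. Hence $\varphi$ is $C^\infty$ and vanishes to infinite order at $0$. Moreover $\varphi'(u_k)=\varphi_k$, and $d_k$ satisfies the linearization of $h_2$.

*Minimality.* The feasible set of (CCP) consists of the vectors $d+t\zeta$ with $1+r+t\,b^T\zeta>0$. It contains $d$, since $\bar r>-1$. For any $d'$ in the domain of the model,

$$c(x+d')-f(x)=\frac{(g^Td')(1+2b^Td')+\frac12d'^TBd'}{(1+b^Td')^2}.$$

Thus $(1+r+t\,b^T\zeta)^2\,[c(x+d+t\zeta)-c(x+d)]$ is a quadratic polynomial in $t$. By (5.2) its value and derivative vanish at $0$. It therefore equals $Q_kt^2$, where

$$Q_k=2(b^T\zeta)(g^T\zeta)+\tfrac12\zeta^TB\zeta-(b^T\zeta)^2\,\frac{\gamma(1+2r)+\frac12d^TBd}{(1+r)^2}.$$

After division by $u_k^2$, the quantities $g^T\zeta$, $\zeta^TB\zeta$, $\zeta^TBd$ and $d^TBd$ tend respectively to $H$, $H$, $-H(1-\rho)$ and $H(1-\rho)^2$. Then (5.2) gives $b^T\zeta\to\beta$, and so $Q_k/u_k^2\to Q>0$.

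For large $k$, $d_k$ is therefore the unique global minimizer of (CCP). The constraint gradients are independent, so multipliers exist. Discarding finitely many indices completes the construction. ∎

These runs satisfy (A1)–(A3) with $\nu=1$. Hence $\rho_*(\omega,1)$ cannot be increased in Theorem 4.1 for any $\omega\ge0$. The examples use the exact Hessian of the Lagrangian at the solution. We do not claim sharpness for $\nu\ne1$, or for the narrower class in which $B_k$ is updated from the multipliers of (CCP).
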